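# Reading an interpulse interval from first principles: The information capacity of autonomous Markov timers and the bits-per-joule neuron

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Levy, Berger and Sungkar obtain a neuron's bits-per-joule by assuming that a recipient knows each interpulse interval exactly. The recipient's timer is assigned a logarithmic cost with a free coefficient. Here the timer is instead any autonomous, finite-state Markov process that is re-set at each pulse, and it is charged its entropy production in thermal units. For every neuron whose intervals scale inversely with its input, a timer that spends at most $W$ on average at each input value delivers at most $\log(1+W/e)$ nats. This bound is approached by each of the earlier neurons, under their log-uniform marginal, as the input range widens. The least cost of $n$ bits, over all ranges, is therefore $e(2^n-1)$, exponentially above Landauer's figure. The capacity under an overall average budget is also found exactly. Keeping relative error $\varepsilon$ over a ratio $R$ of intervals costs $(\varepsilon^{-2}-1+o(1))\log R$ as $R\to\infty$. This derives the logarithmic cost and fixes its coefficient. For wide ranges and high precision, we obtain the best division of energy between synapses and timer.

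## I. INTRODUCTION

A neuron that codes with interpulse intervals (IPIs) is useful only if some recipient measures them. Building on [2], Levy, Berger and Sungkar [1] treat the IPI $T$ as an estimate of a latent input intensity $\Lambda$. They infer gamma and generalized inverse Gaussian likelihoods and, for one constraint set, a log-uniform marginal. They then divide the information $I(\Lambda;T)$ by the energy per pulse.

The measuring device enters that theory twice. The recipient is granted a timer, and a timer with exponentially spaced ticks is assigned the cost $c_2E[\log(T/b_\lambda)\mid\lambda]$. Nothing connects $c_2$ to the timer's accuracy. Whatever its value, $I(\Lambda;T)$ grows without bound as the range of $\Lambda$ widens. We ask how much of this information a thermal timer can deliver, and whether a better design could avoid the logarithmic cost.

Earlier work does not settle either question. Landauer's bound [3] is linear in the number of bits. Uncertainty relations for clocks [4,5] concern steady operation. For a system relaxing from a re-set state, the closest result [6,7] is that the Fisher information about $\log t$ is at most half of the entropy produced by time $t$. That inequality allows one fixed expenditure to buy the same precision on every time scale, so it gives no limit on bits that is uniform in the range. The mutual information between time and clock state is optimized in [8], but under informational rather than thermodynamic costs.

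Our technical starting point is an inequality of Shiraishi and Saito [9], which compares a relaxing system at two ages. We combine it with a bound on mutual information that uses the ordering of the ages. The outcome is a comparison of every Markov timer with a single additive-noise channel. REMARKS A identifies the borrowed ingredients, and REMARKS C describes the limits of the model.

## II. ASSUMPTIONS, NOTATION, AND A SHORT STATEMENT OF THE RESULTS

Logarithms are natural, $D$ is relative entropy, and $h$ is differential entropy. Energy is measured in thermal units, i.e., Boltzmann's constant times the absolute temperature.

*A0*. A timer is a continuous-time Markov chain $X_t$ on a finite set. Its rates $w(x,x')$ do not depend on time, and $w(x,x')>0$ exactly when $w(x',x)>0$. A pulse re-sets it to a fixed law $p_0$, after which it runs independently of $(\Lambda,T)$. At the next pulse the recipient reads $X:=X_T$.

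Neither the number of states nor the size of the rates is limited, and detailed balance is not required. Write $p_t$ for the law of $X_t$. Unreachable states are discarded, so $p_t>0$ for $t>0$. On an edge $\{x,x'\}$ the two fluxes are $f:=p_t(x)w(x,x')$ and $g:=p_t(x')w(x',x)$.

*A1*. The cost of running until age $t$ is the entropy production [18],
$$\Sigma(t):=\int_0^t\sigma(s)\,ds,\qquad \sigma(t):=\sum_{\rm edges}(f-g)\log(f/g).$$
This is finite, because $\sigma$ has at worst a logarithmic singularity at zero.

*A2*. The neuron's IPI is $T=S/\Lambda$, where $S>0$ is independent of $\Lambda>0$.

The neurons of [1] satisfy *A2*. For *neuron-1*, $S$ is gamma distributed, and for *neuron-2* it is inverse Gaussian. A constant $S$ describes a noiseless neuron.

> TABLE 1  Notation for budgets and ranges
>
> $y(\lambda)$: timer cost at input $\lambda$, $y(\lambda):=E[\Sigma(T)\mid\lambda]$
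>
> $W>0$: peak budget, $y(\lambda)\le W$ throughout the range of $\Lambda$
>
> $\bar W>0$: average budget, $E[\Sigma(T)]\le\bar W$
>
> $L$: $\log(\lambda_{max}/\lambda_{min})$ for the log-uniform marginal $p(\lambda)=1/(L\lambda)$
>
> $\theta$: Fisher information of $T$ about $\log\lambda$, which for *neuron-1* is its threshold

The main results, under *A0* through *A2*, are these.

(*a*) For every marginal, $I(\Lambda;X)\le\log(1+W/e)$ under a peak budget. Under an average budget, $I(\Lambda;X)\le C(\bar W)\le\log(e+\bar W)$, with $C$ given by (5).

(*b*) For every fixed law of $S$, both $\log(1+W/e)$ and $C(\bar W)$ are approached under the log-uniform marginal as $L\to\infty$.

(*c*) Relative root-mean-square error $\varepsilon<1$ at all ages in $[1,R]$ costs at least $(\varepsilon^{-2}-1)\log R-4/\varepsilon$. The coefficient of $\log R$ is sharp.

(*d*) For *neuron-1* or *neuron-2*, the log-uniform marginal, and a peak budget, the best information is $\log L-\frac12\log(2\pi e(1/\theta+L/W))+o(1)$ as $\theta$, $L$ and $W/L$ tend to infinity.

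## III. BOUNDING WHAT A TIMER CAN REPORT

The master equation is used in the form
$$\sum_x\dot p_t(x)\phi(x)=\sum_{x\ne x'}p_t(x)w(x,x')(\phi(x')-\phi(x)).\tag{1}$$

*Lemma 1* (after [9]). For $0<s\le t$, $D(p_s\|p_t)\le\Sigma(t)-\Sigma(s)$.

*Proof*: Put $\tau:=(s+t)/2$, $\Phi(r):=D(p_{\tau-r}\|p_{\tau+r})$ and $\ell:=p_{\tau-r}/p_{\tau+r}$. Then
$$\Phi'(r)=-\sum_x\dot p_{\tau-r}(x)\log\ell(x)-\sum_x\dot p_{\tau+r}(x)\ell(x).$$
Let $f,g$ be the fluxes at age $\tau-r$, and let $z:=\log(\ell(x')/\ell(x))$. By (1),
$$\Phi'(r)=\sum_{\rm edges}\left[-(f-g)z-f(e^z-1)-g(e^{-z}-1)\right].$$
Each bracket is concave in $z$. It is largest at $e^z=g/f$, where it equals $(f-g)\log(f/g)$. Thus $\Phi'(r)\le\sigma(\tau-r)$. Integrating from $\Phi(0)=0$ gives $D(p_s\|p_t)\le\Sigma(\tau)-\Sigma(s)$, and $\Sigma$ is nondecreasing. ∎

Lemma 1 controls divergences in one direction only, from an earlier age to a later one. The next lemma needs no others.

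*Lemma 2*. Let $V$ be uniform on $(0,1)$, and let $X$ have density $P_v$ given $V=v$. Put $B_v(x):=\int_v^1P_{v'}(x)\,dv'$. Then
$$I(V;X)=E\left[\log\frac{P_V(X)}{B_V(X)}\right]-1.\tag{2}$$
If the $P_v$ are positive laws on a finite set, then
$$I(V;X)\le-1-\int_0^1\log\left(\int_v^1e^{-D(P_v\|P_{v'})}dv'\right)dv.\tag{3}$$

*Proof*: By definition, $I(V;X)=E[\log(P_V(X)/B_0(X))]$. Given $X=x$, the variable $V$ has the continuous survival function $B_v(x)/B_0(x)$. Hence $B_V(X)/B_0(X)$ is uniform on $(0,1)$, and its logarithm has mean $-1$. This proves (2).

The functional $\phi\mapsto\log\int_v^1e^{\phi(v')}dv'$ is convex by Hölder's inequality. Apply Jensen's inequality to the functions $\phi_x(v')=\log(P_{v'}(x)/P_v(x))$ with weights $P_v(x)$:
$$\sum_xP_v(x)\log\frac{B_v(x)}{P_v(x)}\ge\log\int_v^1e^{-D(P_v\|P_{v'})}dv'.$$
Substitution into (2) gives (3). ∎

*Theorem 1*. Given *A0* through *A2*, take any marginal for which $Y:=y(\Lambda)$ is finite. Let $N$ be an independent exponential variable with mean one. Then
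$$I(\Lambda;X)\le I(Y;Y-N).\tag{4}$$

That is, no timer is more informative than a gauge that displays the expected energy spent, read with exponential noise of one thermal unit.

*Proof*: Write $\Lambda=\lambda(V)$ with $V$ uniform and $\lambda(\cdot)$ nonincreasing. Then $y_v:=y(\lambda(v))$ is nondecreasing, and the law of $X$ given $V=v$ is $P_v=E[p_{S/\lambda(v)}]$. For $v<v'$, joint convexity of $D$ and Lemma 1 give
$$D(P_v\|P_{v'})\le E\left[\Sigma(S/\lambda(v'))-\Sigma(S/\lambda(v))\right]=y_{v'}-y_v.$$
By (3),
$$I(\Lambda;X)=I(V;X)\le-1-\int_0^1\log\left(\int_v^1e^{y_v-y_{v'}}dv'\right)dv.$$

Now apply (2) to the output $Y-N$. Its conditional density is $e^{z-y_v}$ on $z<y_v$. On that set, $B_v(z)=\int_v^1e^{z-y_{v'}}dv'$, because $y_{v'}\ge y_v$. The right side of the last display is therefore exactly $I(V;Y-N)=I(Y;Y-N)$. ∎

## IV. ENERGY BUDGETS AND THEIR IMPLIED LIMITS

*Limits that hold for every range.* It remains to maximize the right side of (4). Define
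$$C(\bar W):=\min_{\beta>0}\left\{\beta\bar W+\log\left(1+e^{-1-\beta}/\beta\right)\right\}.\tag{5}$$
The choice $\beta=1/\bar W$ shows that $C(\bar W)\le\log(e+\bar W)$.

*Lemma 3* (cf. [11,12]). The maximum of $I(Y;Y-N)$ is (i) $\log(1+W/e)$ over laws with $0\le Y\le W$, and (ii) $C(\bar W)$ over laws with $Y\ge0$ and $E[Y]\le\bar W$.

*Proof*: In case (i), set $\beta=0$ and $\kappa=1/(e+W)$. In case (ii), set $W=\infty$, take any $\beta>0$, and set $\kappa=1/(e^{1+\beta}+1/\beta)$. In both cases define a probability density by
$$q(z)=\kappa e^{1+\beta+z}\quad(z<0),\qquad q(z)=\kappa e^{-\beta z}\quad(0\le z<W).$$
For $0\le y\le W$,
$$E[\log q(y-N)]=\log\kappa+\beta e^{-y}-\beta(y-1+e^{-y})=\log\kappa+\beta-\beta y.$$
Since $h(N)=1$, it follows that
$$I(Y;Y-N)\le\beta E[Y]-1-\beta-\log\kappa,$$
with equality when $Y-N$ has density $q$. This gives both upper bounds.

Direct convolution shows that the following inputs produce $q$. In case (i), $Y$ has mass $(e-1)\kappa$ at $0$, density $\kappa$ on $(0,W)$, and mass $\kappa$ at $W$. In case (ii), $Y$ has mass $(e^{1+\beta}-1)\kappa$ at $0$ and density $(1+\beta)\kappa e^{-\beta y}$ on $(0,\infty)$. The latter law has mean
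$$\bar W_\beta=\frac{1+\beta}{\beta(1+\beta e^{1+\beta})},$$
which takes every positive value as $\beta$ varies. ∎

*Corollary 1*. Given *A0* through *A2* and any marginal, a peak budget implies $I(\Lambda;X)\le\log(1+W/e)$, and an average budget implies $I(\Lambda;X)\le C(\bar W)$. The second bound also holds without *A2*, for any neuron with $0<T<\infty$.

*Proof*: Combine Theorem 1 with Lemma 3. Without *A2*, use $I(\Lambda;X)\le I(T;X)$ and apply the result to the latent variable $1/T$ with $S=1$. ∎

*Example 1*: Eight bits per pulse require $W\ge255e\approx693$ thermal units. Landauer's cost for eight bits is about $5.5$.

*Limits that depend on the range.* When the budget is large compared with $L$, precision becomes the binding constraint. Put
$$\psi:=\dot p_t/p_t,\qquad J(t):=\sum_xp_t(x)\psi(x)^2,\qquad j(t):=t^2J(t).$$
Thus $j(t)$ is the Fisher information of $X_t$ about $\log t$.

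*Lemma 4*. Every timer satisfies
$$\frac{j(t)}2+\int_0^tj(s)\frac{ds}s\le\Sigma(t).\tag{6}$$

Without the integral, (6) is the bound of [6,7]. The integral shows that each time scale must be paid for separately.

*Proof*: Write $\Delta:=\psi(x')-\psi(x)$. By (1), $J=\sum_{\rm edges}(f-g)\Delta$. The vector $\dot p_t=p_t\psi$ also solves the master equation, so
$$J'=2\sum_x\ddot p_t\psi-\sum_x\dot p_t\psi^2=\sum_{x\ne x'}p_t(x)w(x,x')\left[2\psi(x)\Delta-\psi(x')^2+\psi(x)^2\right]=-\sum_{\rm edges}(f+g)\Delta^2.$$
Consequently,
$$\frac{j'}2+\frac jt=\sum_{\rm edges}\left[2(f-g)t\Delta-\tfrac12(f+g)(t\Delta)^2\right]\le\sum_{\rm edges}\frac{2(f-g)^2}{f+g}\le\sigma.$$
The last step is the inequality between the logarithmic and arithmetic means. Each $p_t(x)$ is analytic in $t$, so $t\psi$ is bounded near zero and $j(t)=\sum_x(t\dot p_t)(t\psi)\to0$ as $t\to0$. Integration gives (6). ∎

For $0<\varepsilon<1<R$, consider timers having a readout $\hat t$ with
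$$E[(\hat t(X_t)/t-1)^2]\le\varepsilon^2\quad\text{for all }1\le t\le R.$$
Let $W_\varepsilon(R)$ be the infimum of $\Sigma(R)$ over these timers. Biased readouts are allowed.

*Theorem 2*. Given *A0* and *A1*:

(i) $W_\varepsilon(R)\ge(\varepsilon^{-2}-1)\log R-4/\varepsilon$.

(ii) For *neuron-1* or *neuron-2*, the log-uniform marginal, and peak budget $W$,
$$I(\Lambda;X)\le\left(1+\frac2M\right)\log(M+2)-\tfrac12\log(2\pi e),\qquad M:=\frac L{\sqrt{1/\theta+L/W}}.\tag{7}$$

*Proof*: (i) Put $u=\log t$, $m(u):=E[\hat t(X_t)]/t$ and $a:=\varepsilon^{-2}$. The score $t\psi(X_t)$ has variance $j$, and its covariance with $\hat t/t$ is $m+m'$. Also $\mathrm{Var}(\hat t/t)\le\varepsilon^2-(1-m)^2$. Expanding $\mathrm{Var}(t\psi-a\hat t/t)\ge0$ gives
$$j\ge2a(m+m')-a+a^2(1-m)^2=a-1+2am'+(a(1-m)-1)^2.$$
Discard the square and integrate over $0\le u\le\log R$. Since $|m-1|\le\varepsilon$, the term $2am'$ contributes at least $-4/\varepsilon$. Now apply (6).

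(ii) Choose the time unit so that $\lambda_{max}=1$. Then $U:=-\log\Lambda$ is uniform on $[0,L]$ and $T=e^{U+\xi}$. Here $\xi:=\log S$ has a smooth density $\nu$ with $E[(\nu'/\nu)^2]=\theta$. The law of $X$ given $U=u$ can be written in two ways:
$$P_u=\int p_{e^{u+\xi}}\,\nu(\xi)\,d\xi=\int p_{e^r}\,\nu(r-u)\,dr.$$
Both may be differentiated under the integral, since $t\dot p_t$ is bounded and $\nu'$ is integrable. Hence, for any $\alpha$, the score $\partial_u\log P_u(X)$ is the conditional mean, given $X$, of
$$-\alpha\,\frac{\nu'(\xi)}{\nu(\xi)}+(1-\alpha)\,\frac{T\dot p_T(X)}{p_T(X)}.$$
The second term has mean zero given $\xi$, so the two terms are uncorrelated. The Fisher information $K(u)$ of $P_u$ therefore obeys
$$K(u)\le\alpha^2\theta+(1-\alpha)^2E[j(e^{u+\xi})].$$
By (6),
$$\int_0^LE[j(e^{u+\xi})]\,du\le E[\Sigma(e^{L+\xi})]=y(\lambda_{min})\le W.$$
Averaging over $u$ and minimizing over $\alpha$ gives $L^{-1}\int_0^LK(u)\,du\le M^2/L^2$. The mean Fisher information about $U/L$ is thus at most $M^2$, and APPENDIX A converts this into (7). ∎

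*Example 2*: The two examples of [1] have $L\approx36.2$ and $L\approx2.98$. Take $R=e^L$ and $\varepsilon^2=1/500$, which is about the precision of *neuron-1* at threshold 500. By (i), the timer must spend at least about $18{,}000$ and $1{,}400$ thermal units, respectively, on the longest interval.

## V. TIMERS THAT REACH THE LIMITS

Two birth-and-death chains suffice. Each starts in state $0$ and satisfies detailed balance with weights $\pi_x$, where $\pi_0=1$. For such a chain,
$$\Sigma(t)=\sum_xp_t(x)\log\frac{\pi_x}{p_t(x)}.\tag{8}$$
Indeed, both sides vanish at $t=0$, and by (1) they have the same derivative.

*TIMER-1 DEFINED*: Fix $0=y_0<y_1<\dots<y_m$ and $0=v_0<v_1<\dots<v_{m+1}=1$. The states are $0,\dots,m$, and $\pi_i:=e^{y_i}-e^{y_{i-1}}$ for $i\ge1$. With $\lambda_{max}=1$, the rates are
$$w(i-1,i)=e^{-Lv_i}/\pi_{i-1},\qquad w(i,i-1)=e^{-Lv_i}/\pi_i.$$
One may picture a molecule in a row of chambers with volumes $\pi_i$, joined by successively narrower pores.

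*Theorem 3*. Given *A0* through *A2*, fix the law of $S$ and use the log-uniform marginal. As $L\to\infty$, the supremum of $I(\Lambda;X)$ over timers tends to $\log(1+W/e)$ under a fixed peak budget, and to $C(\bar W)$ under a fixed average budget.

*Proof*: Corollary 1 supplies the upper bounds. Let $Y$ be the relevant optimal input of Lemma 3, and put $Y_n:=\min(n,\lfloor nY\rfloor/n)$. Then $Y_n\le Y$ and $E[Y_n]<E[Y]$. Build *timer-1* from the values $y_i$ of $Y_n$, with $v_{i+1}-v_i=P(Y_n=y_i)$. By (8) and Jensen's inequality, $\Sigma(t)\le\log\sum_x\pi_x=y_m$ for all $t$. In the peak case the budget is therefore met.

We have $T=Se^{LV}$ with $V$ uniform. Fix $S=s$ and $V=v\in(v_i,v_{i+1})$, and put $t=se^{Lv}$. If $i<m$, the probability of entering state $i+1$ by time $t$ is at most $te^{-Lv_{i+1}}/\pi_i$, which tends to zero. Until such an entry, the timer agrees with the chain restricted to $\{0,\dots,i\}$.

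For $i\ge1$, each edge of the restricted chain has conductance $\pi_xw(x,x')\ge e^{-Lv_i}$. Compare its Dirichlet form with that of the chain having the same weights and unit conductances. This shows that its spectral gap is at least $\gamma e^{-Lv_i}$, where $\gamma>0$ does not depend on $L$. Since $te^{-Lv_i}\to\infty$, the restricted chain equilibrates. For $i=0$ it has only one state. In every case,
$$p_t(x)\to\pi_xe^{-y_i}\mathbf 1\{x\le i\},\qquad\Sigma(t)\to y_i.$$

The limiting probability is the probability that $y_i-N$ lies in the cell $(y_{x-1},y_x]$, where $y_{-1}:=-\infty$. Given its cell, $Y_n-N$ has density proportional to $e^z$, whatever the value of $Y_n$. The cell is thus a sufficient statistic. Bounded convergence over $s$ and $v$, applied to $I(\Lambda;X)=H(X)-H(X\mid V)$ and to (8), gives
$$I(\Lambda;X)\to I(Y_n;Y_n-N),\qquad E[\Sigma(T)]\to E[Y_n].$$
In the average case $E[Y_n]<\bar W$, so the budget is met for large $L$. Finally, $Y_n\to Y$, and lower semicontinuity of mutual information gives $\liminf_nI(Y_n;Y_n-N)\ge I(Y;Y-N)$. ∎

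Under a peak budget the optimal $Y$ is uniform apart from its endpoints. The interior $v_i$ are then equally spaced, so the optimization itself produces the exponentially spaced ticks assumed in [1].

*TIMER-2 DEFINED*: Fix $F>0$, a time constant $b>0$, and a top state $n$. The rates are
$$w(x,x+1)=(x+F)/b\quad(0\le x<n),\qquad w(x,x-1)=x/b\quad(1\le x\le n).$$
APPENDIX B proves two facts. First, for every $n$,
$$\Sigma(t)\le F\left(1+\log(1+t/b)\right).\tag{9}$$
Second, as $n\to\infty$, $X_t$ converges in mean square, uniformly on bounded time intervals. The limit is conditionally Poisson with mean $Gt/b$, where $G$ is gamma with shape $F$ and unit scale.

*Theorem 4*. Given *A0* and *A1*:

(i) For fixed $0<\varepsilon<1$, $W_\varepsilon(R)/\log R\to\varepsilon^{-2}-1$ as $R\to\infty$.

(ii) In the setting of Theorem 2(ii), let $\theta$, $L$ and $W/L$ tend to infinity at any relative rates. Then
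$$\sup_{\rm timers}I(\Lambda;X)=\log M-\tfrac12\log(2\pi e)+o(1).\tag{10}$$

*Proof*: Theorem 2 supplies both converses, since $M\to\infty$ in (ii). For the constructions we compute errors at $n=\infty$. The readouts below are Lipschitz functions of $X$, so mean-square convergence transfers the estimates to a large finite $n$. In (ii), where $T$ is unbounded, we also clip the readout to $[0,L]$. This cannot increase the error, and it permits bounded convergence over $T$.

(i) Take $F>\varepsilon^{-2}-1$ and $\hat t:=bX/(F+1)$. The variable $bX_t/t$ has mean $F$ and variance $F(1+b/t)$. Thus
$$E[(\hat t/t-1)^2]=\frac1{F+1}+\frac{Fb}{t(F+1)^2}.$$
For a small enough $b$, chosen independently of $R$, this is strictly below $\varepsilon^2$ for all $t\ge1$. By (9), $\limsup W_\varepsilon(R)/\log R\le F$. Now let $F$ decrease to $\varepsilon^{-2}-1$.

(ii) Put $\rho:=E[S]E[1/S]$. For *neuron-1*, $\rho=1+1/(\theta-1)$. For *neuron-2*, a translate of $\log S$ has density proportional to $\exp(-\xi/2-\varphi\cosh\xi)$ for some $\varphi>0$. The inverse Gaussian moments then give $\theta=\varphi+\frac12$ and $\rho=1+1/\varphi$. In both cases $\rho-1\le1/(\theta-1)$, and eventually $\rho\le2$.

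Set $\lambda_{max}=1$, $b=1/E[1/S]$ and $F=W/(L+3)$. By (9) and Jensen's inequality,
$$y(\lambda)\le F\left(1+\log(1+\rho e^L)\right)\le W.$$
Given $(U,S,G)$, the reading $X$ is Poisson with mean $\mu=GSe^U/b$. We use the inequality $(\log r)^2\le r+1/r-2$ three times. Taking $r=S/E[S]$ and $r=G/F$ gives
$$\mathrm{Var}(\log S)\le\frac1{\theta-1},\qquad\mathrm{Var}(\log G)\le\frac1{F-1}.$$
Taking $r=(X+1)/\mu$, and noting that $E[\mu/(X+1)\mid\mu]\le1$, gives
$$E\left[\log^2\frac{X+1}\mu\right]\le E[1/\mu]\le\frac1{L(F-1)}.$$
Therefore $\hat U:=\log(X+1)-E[\log(GS/b)]$ has root-mean-square error at most
$$\sqrt{\frac1{\theta-1}+\frac1{F-1}}+\frac1{\sqrt{L(F-1)}}=(1+o(1))\frac LM.$$
The Gaussian maximum entropy bound, $I(U;X)\ge\log L-\frac12\log(2\pi eE[(\hat U-U)^2])$, completes the proof. ∎

## VI. THE BITS/J WHEN THE TIMER IS INCLUDED

Consider one neuron and one recipient. Let $\mathcal E_*>0$ be the per-pulse cost of everything except the timer. In [1] this is $\mathcal E_0+\mathcal E_{syn}$, which does not depend on the marginal.

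*Corollary 2 (unrestricted range)*. Given *A0* through *A2*, fix $\mathcal E_*$ and the law of $S$. The supremum of $I(\Lambda;X)/(\mathcal E_*+E[\Sigma(T)])$ over marginals and timers is the unique $\beta>0$ with
$$\beta\,\mathcal E_*=\log\left(1+e^{-1-\beta}/\beta\right).$$

*Proof*: The left side increases from zero and the right side decreases from infinity, so there is one root. At that root, Corollary 1 and (5) give $I(\Lambda;X)\le\beta(E[\Sigma(T)]+\mathcal E_*)$. Theorem 3 with $\bar W=\bar W_\beta$ approaches equality. ∎

Here $\beta$ is in nats per thermal unit. It does not depend on the law of $S$, so with an unrestricted range a more precise neuron brings no gain. Synaptic precision pays only when the range is limited.

*Corollary 3 (limited range)*. Take *neuron-1* with cost $c$ per synaptic event and the log-uniform marginal. Let the synapses and the timer's peak budget share a total $\mathcal E\ge c\theta+W$. As $L\to\infty$ and $\mathcal E/(c+L)\to\infty$, the supremum of $I(\Lambda;X)$ over thresholds and timers is
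$$\log L+\frac12\log\frac{\mathcal E}{2\pi e\,c}-\log\left(1+\sqrt{L/c}\right)+o(1).\tag{11}$$
It is approached when the timer and the synapses receive energy in the ratio $\sqrt{L/c}$.

*Proof*: By the Cauchy–Schwarz inequality, $1/\theta+L/W\ge(\sqrt c+\sqrt L)^2/\mathcal E$. Equality holds when the budget is exhausted and $W/(c\theta)=\sqrt{L/c}$. APPENDIX A needs only an upper bound on Fisher information, so (7) holds for every division with $M$ replaced by its maximum. At the maximizing division, both $\theta$ and $W/L$ tend to infinity. Rounding $\theta$ down to an integer changes $\log M$ by $o(1)$, and (10) applies. ∎

The first two terms of (11) are the information available with a free, perfect timer. The third is the loss from having to read the interval.

## VII. SUMMARY AND CONCLUSIONS

The timer cost postulated in [1] has the right form. Among autonomous Markov timers, a fixed relative accuracy cannot be maintained at less than logarithmic cost. Its coefficient is not free: the least possible $c_2$ is $\varepsilon^{-2}-1$ thermal units.

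The information does not carry over unchanged. Although $I(\Lambda;T)\ge\log L-h(\log S)$ diverges with the range, the part that can be read on a peak budget $W$ tends to exactly $\log(1+W/e)$. Extra states, faster rates and driven cycles cannot raise this value. Beyond the first few bits, each further bit per pulse roughly doubles the least cost of reading.

## VIII. REMARKS

*A. Sources of the ingredients*

Lemma 1 and its midpoint argument are due to Shiraishi and Saito [9], whose main statement assumes detailed balance. The proof is included to show that driven timers are covered.

The Jensen step in Lemma 2 is that of the pairwise-divergence bound of Kolchinsky and Tracey [10]. Keeping only the terms of their bound that Lemma 1 controls yields (3) without the $-1$. The ordering argument gains that nat, and this is what makes Theorem 1 exact.

Channels with exponential noise are classical [11]. The value in Lemma 3(i) is known from molecular timing channels with a deadline [12]. Our contribution is that it bounds every Markov timer, with energy in place of the deadline, and that timers attain it.

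The decay of $J$ used in Lemma 4 appears in [13]. The splitting of the score in Theorem 2(ii) follows the proof of Stam's convolution inequality [14]. APPENDIX A adapts Efroimovich's inequality [17] to a uniform prior. Geometrically spaced time constants have also been advocated on nonthermodynamic grounds [16].

*B. The cost of re-setting*

In [1] the logarithmic cost is attributed to re-setting the timer. Suppose that the timer satisfies detailed balance with equilibrium law $\pi$, and let $\bar p:=E[p_T]$. Restoring $p_0$ requires the free energy
$$D(p_0\|\pi)-D(\bar p\|\pi)=E[\Sigma(T)]+I(T;X).$$
Thus *A1* charges the mean re-setting work less its Landauer term. The converses remain true if more is charged. The attainment results refer to the cost in *A1*.

*C. What is not covered*

*A0* excludes externally driven rates, a clock shared among input lines, inertia, and quantum coherence. When $W/L$ remains of order one, or $L$ remains bounded, the converses still hold, but we do not determine the optimum. Finally, these are physical limits, and a biological timer may spend far more.

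## IX. APPENDIX

A. *From Fisher information to nats.* Let $V$ be uniform on $[0,1]$. Let $P_v$ be a continuously differentiable family of positive laws on a finite set, with mean Fisher information at most $M^2$. We show that $I:=I(V;X)$ satisfies (7).

Let $V'$ have density $\eta\exp(-M\,\mathrm{dist}(v,[0,1]))$ on the real line, where $\eta:=M/(M+2)$. Extend the family by $P_v=P_0$ for $v<0$ and $P_v=P_1$ for $v>1$, and call the output $X'$.

On the two tails the squared score of the joint density equals $M^2$. On $[0,1]$ its conditional mean is at most $M^2$. The posterior densities of $V'$ therefore have mean Fisher information at most $M^2$. Stam's inequality [14] states that an absolutely continuous density with Fisher information $K$ has entropy at least $\frac12\log(2\pi e/K)$. With Jensen's inequality, this gives
$$h(V'\mid X')\ge\tfrac12\log(2\pi e)-\log M.$$

Now condition on which of the three intervals contains $V'$. That label has entropy $\log(M+2)-\eta\log M$. Given the middle interval, the conditional entropy of $V'$ given $X'$ is $-I$. Given either tail, it is $1-\log M$. Hence
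$$h(V'\mid X')\le\log(M+2)-\eta\log M-\eta I+(1-\eta)(1-\log M).$$
Combining the two displays, and using $\frac12\log(2\pi e)>1$,
$$\eta I\le\log(M+2)+(1-\eta)-\tfrac12\log(2\pi e)\le\log(M+2)-\tfrac\eta2\log(2\pi e).$$
Division by $\eta$ gives (7).

B. *Calculations for timer-2.* Put $\tau=t/b$. The weights $\pi_x=\Gamma(x+F)/(\Gamma(F)\,x!)$ satisfy detailed balance, and $\sum_{x\ge0}\pi_xr^x=(1-r)^{-F}$ for $0<r<1$. By (8) and Jensen's inequality,
$$\Sigma(t)=\sum_xp_t(x)\log\frac{\pi_xr^x}{p_t(x)}+E[X_t]\log\frac1r\le-F\log(1-r)+E[X_t]\log\frac1r.$$
The drift is at most $F/b$ in every state, so $E[X_t]\le F\tau$. Taking $r=\tau/(1+\tau)$ and using $\tau\log(1+1/\tau)\le1$ gives (9).

For $n=\infty$ the chain is the critical linear birth-and-death process with immigration [15]. Its generating function $\phi(z,\tau)=E[z^{X_t}]$ solves
$$\phi_\tau=(z-1)^2\phi_z+F(z-1)\phi,\qquad\phi(z,0)=1.$$
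The solution is $\phi=(1+\tau(1-z))^{-F}=E[e^{-G\tau(1-z)}]$, which is the stated Poisson mixture.

Fix $t_1$ and let $X^*$ be the maximum of the infinite chain over $[0,t_1]$. Since $X_t-Ft/b$ is a square-integrable martingale, Doob's inequality makes $X^*$ square integrable. Couple the finite chain to the infinite one until the latter first exceeds $n$. On $[0,t_1]$ they differ by at most $X^*\mathbf 1\{X^*>n\}$, which tends to zero in mean square.
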